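# Sharp Minimax Rates for Learning Distributions from Samples and Qualities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan and Flammarion (2026) showed that deterministic quality labels allow a parameter to be estimated at rate $1/n$. In dimension $d$, their upper and lower bounds for the Gaussian family differ by a factor $\sqrt d\,\log(n/d)$. We close this gap for every location family with finite Fisher information and a convex good region. In a norm determined by that region, every parameter consistent with the good samples is within $(28d+16\log(1/\delta))/n$ of the truth with probability $1-\delta$, beyond an explicit sample size. This requires no VC assumption, and a new lower bound matches it up to a universal constant. For multivariate Gaussians, we determine the minimax rate simultaneously in the sample size, dimension, confidence, threshold and label-flip probability. With balanced noiseless labels and fixed confidence, it is $\min\{\sqrt{d/n},\,d^{3/2}/n\}$. For symmetric families, a one-pass projection algorithm asymptotically attains the optimal Euclidean rate.

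## 1 Introduction

A quality label records whether a sample is good or bad. When the label is a deterministic function of the sample and of the unknown parameter, each observation rules out part of the parameter space. Jourdan and Flammarion (2026), henceforth JF, proved that the remaining parameters lie within $\widetilde{\mathcal O}(1/n)$ of the truth. Their work followed a similar result for pairwise preferences (Jourdan et al., 2025).

In high dimension, the exponent of $n$ does not determine whether labels are useful at a given sample size. JF leave the dependence on the dimension open. They ask whether their lower bound is loose, or whether a well-chosen feasible estimator has a better rate than an arbitrary one. They also ask how label noise degrades the rate. We answer the first question for location families with convex good regions, and the second for Gaussians with random label flips.

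**Gaussian Example.** Draw samples from $\mathcal N(\theta^\star,I_d)$, and call a sample good when its likelihood exceeds the median likelihood. At fixed confidence and for large $n$, the bounds of JF place the optimal Euclidean error between the orders $d/n$ and $d^{3/2}\log(n/d)/n$. We show that its order is
$$\min\{\sqrt{d/n},\ d^{3/2}/n\}.$$
Labels therefore improve on the rate of the sample mean exactly when $n\gg d^2$. In that regime, every feasible estimator is rate-optimal.

### 1.1 Contributions

1. We remove the logarithm from the main theorem of JF and extend it to all location families with a convex good region (Theorem 1). The underlying result also covers general models with convex constraints (Theorem 2). Neither result uses the VC dimension.
2. We prove a matching minimax lower bound (Theorem 4), which gains a factor $\sqrt d$ in the Gaussian example. For Gaussians, we obtain the minimax rate for every threshold and flip probability (Theorem 5).
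3. We show that the optimal fast rate can be reached without knowing the threshold (Corollary 2). For symmetric families, it can also be reached in one pass over the data (Theorem 3).

### 1.2 Related Work

**Quality-based Estimation.** The model, the feasible sets and the constrained likelihood estimator are those of JF. Their upper bound uses a VC inequality of Hanneke (2016), and their lower bound uses Assouad's lemma. Their Appendix B.3 predicts heuristically the effect of label flips in fixed dimension.

**Log-free PAC Bounds.** For homogeneous halfspaces under uniform or centered log-concave distributions, the optimal classification error has order $d/n$ (Long, 1995; Balcan and Long, 2013). Estimators built on nets avoid logarithms under local entropy conditions (Le Cam, 1973; Birgé, 1983; Bshouty et al., 2009). Our upper bound for noisy labels applies this classical technique under the margin condition of Massart and Nédélec (2006). Such arguments do not control every consistent translate of a convex body. These translates can have infinite VC dimension already in $\mathbb R^3$ (Naszódi and Taschuk, 2010).

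**Random Convex Constraints.** Scenario optimization gives log-free guarantees for the solution of a random convex program (Campi and Garatti, 2008). Guarantees for the whole feasible set are available through the VC dimension (Lam and Li, 2021). Powell and Whitehouse (2016) bound the radius of an intersection of uniformly oriented random slabs by $\mathcal O(d^{3/2}/n)$. For a fixed convex body, Marynych and Molchanov (2022) identify the limit of the rescaled set of translates covering a uniform sample. Our one-pass estimator adapts the algorithm of Rangan and Goyal (2001) for slabs, whose mean squared error was analyzed by Powell (2010).

**Proof Techniques.** Our upper bound integrates over parameters, as in PAC-Bayesian analysis (McAllester, 1999), and shrinks a set toward a feasible point, as in Blum and Kalai (1999). Our lower bound combines the continuum Fano inequality (Duchi and Wainwright, 2013) with the entropy of a label under a prior, a quantity studied by Haussler et al. (1994). The main new ingredient is a dimension-free bound on this entropy.

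## 2 Problem statement

**Quality Feedback.** We observe $X_1,\dots,X_n$ drawn i.i.d. from $p_{\theta^\star}$, with labels $Z_i=\operatorname{sign}r_{\theta^\star}(X_i)$ for a reward model $r_\theta$. The positive-only feasible set is
$$\mathcal C_n^+=\{\theta : r_\theta(X_i)\ge0\text{ for all }i\text{ with }Z_i=1\}.$$
It contains every parameter consistent with all the labels. Except in Section 3.1, we consider a location family on $\mathbb R^d$ with a thresholded log-likelihood reward:
$$p_\theta(x)=f(x-\theta),\qquad r_\theta=\log p_\theta+\eta,\qquad \tau=e^{-\eta},\qquad\theta\in\mathbb R^d.$$

**Assumption 1.** The set $K=\{f\ge\tau\}$ is compact and convex with nonempty interior, and $f>\tau$ on its interior.

This holds for every upper semicontinuous log-concave density with $\max f>\tau$. Almost surely, $Z_i=1$ if and only if $X_i-\theta^\star\in K$.

**Boundary Norm.** Write $|\cdot|$ for the Euclidean norm, $S$ for the surface measure on $\partial K$, $u$ for the outer unit normal, and $K|v^\perp$ for the projection of $K$ on $v^\perp$. Define
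$$\|v\|_\eta=\tau|v|\operatorname{vol}_{d-1}(K|v^\perp)=\frac\tau2\int_{\partial K}|\langle u,v\rangle|\,dS,\qquad m=\tau\operatorname{vol}(K)\le1. \tag{1}$$
The second equality is Cauchy's projection formula. Up to scaling, $\|\cdot\|_\eta$ is the norm of the polar projection body of $K$.

The next assumption is needed only for noisy labels and for lower bounds.

**Assumption 2.** The function $\sqrt f$ has a square-integrable weak gradient.

Under Assumption 2, let $J=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top$ be the Fisher information, and set
$$\lambda^2=\max_{v\ne0}\frac{v^\top Jv}{\|v\|_\eta^2},\qquad \Lambda=\lambda^2+\frac1m.$$

**Gaussian Family.** Whitening reduces a known covariance $\Sigma$ to $I_d$ and turns the loss $\|\cdot\|_\Sigma$ of JF into $|\cdot|$. We therefore take $\Sigma=I_d$ and $\eta>\frac d2\log(2\pi)$. Then $K$ is the ball of radius $c_\eta=\sqrt{2\eta-d\log(2\pi)}$. With $\kappa_j$ the volume of the unit ball of $\mathbb R^j$,
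$$\|v\|_\eta=a_\eta|v|,\qquad a_\eta=\tau\kappa_{d-1}c_\eta^{d-1}.$$
The constant in the upper bound of JF is $\alpha=(1-\frac1{16d^2})^{(d-1)/2}a_\eta\le a_\eta$. For balanced labels, $a_\eta\sim1/(\pi\sqrt{2d})$ by their Appendix B.4.

The following lemma relates the boundary norm to label changes. Part (i) is a classical covariogram estimate; see Schmuckenschläger (1992).

**Lemma 1.** Suppose Assumption 1 holds. Let $v\in\mathbb R^d$ and $f_v=f(\cdot-v)$.

(i) We have $m(1-e^{-\|v\|_\eta/m})\le\tau\operatorname{vol}(K\setminus(K+v))\le\|v\|_\eta$. The left side is at least $\frac58\|v\|_\eta$ when $\|v\|_\eta\le m$.

(ii) Under Assumption 2,
$$\int(\sqrt f-\sqrt{f_v})^2\le\tfrac14\lambda^2\|v\|_\eta^2,\qquad\int_{K\triangle(K+v)}\max\{f,f_v\}\le4\|v\|_\eta+\tfrac12\lambda^2\|v\|_\eta^2 .$$

(iii) For the Gaussian family with $d\ge2$, we have $m\ge4a_\eta^2$ and $\Lambda\le5/(4a_\eta^2)$.

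**Noisy Feedback.** In the noisy model, each $Z_i$ is flipped independently with probability $\rho\in[0,1/2)$, and we observe the result $\widetilde Z_i$. Put $\gamma=1-2\rho$.

**Goal: Minimax Rates with Universal Constants.** For a norm $\|\cdot\|$, define the minimax radius
$$\mathfrak M_{n,\delta}(\|\cdot\|)=\inf\Big\{r:\text{ some estimator satisfies }\sup_{\theta^\star}\mathbb P_{\theta^\star}(\|\widehat\theta_n-\theta^\star\|>r)\le\delta\Big\}.$$
Throughout, $D=d+\log(1/\delta)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Outline.** Section 3 gives upper bounds for deterministic labels. Section 4 treats unknown thresholds and noisy labels. Section 5 gives the lower bound and the resulting minimax rates. All proofs are in the appendices.

## 3 Estimators for deterministic qualities

Our first result controls the whole feasible set.

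**Theorem 1.** Suppose Assumption 1 holds. Let $\delta\in(0,1)$ and $n\ge(28d+16\log(1/\delta))/m$. For every $\theta^\star$, with probability at least $1-\delta$,
$$\sup_{\theta\in\mathcal C_n^+}\|\theta-\theta^\star\|_\eta\le\frac{28d+16\log(1/\delta)}n .$$

**Comparison with JF.** For Gaussians, JF bound the Euclidean radius by $\mathcal O(d\log(n/d)+\log(1/\delta))/(n\alpha)$. Theorem 1 gives $(28d+16\log(1/\delta))/(na_\eta)$. With balanced labels and fixed $\delta$, the required sample size has order $d^{3/2}$, compared with $d^2\log d$ in their proof. For univariate Gaussian and Laplace families, their numerator $42+16\log(3/\delta)$ becomes $28+16\log(1/\delta)$.

**Constrained Likelihood.** For Gaussians, maximizing the likelihood over $\mathcal C_n^+$ amounts to projecting the sample mean on a convex set. JF observe that this projection cannot increase the error. Combining their observation with Theorem 1 removes the condition on $n$.

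**Corollary 1.** For the Gaussian family with $d\ge2$, let $\widehat\theta_n$ maximize the likelihood over $\mathcal C_n^+$. For all $n\ge1$, with probability at least $1-\delta$,
$$|\widehat\theta_n-\theta^\star|\le\min\left\{\frac{\sqrt d+\sqrt{2\log(2/\delta)}}{\sqrt n},\ \frac{28d+16\log(2/\delta)}{na_\eta}\right\}.$$

**Proof Intuition.** A typical parameter near $\theta^\star$ violates few constraints. By convexity, its midpoint with a feasible parameter violates no additional one. A single distant feasible parameter thus produces a whole ball of distant parameters with few violations on average. An integral over the parameter space excludes such a ball.

### 3.1 Convex Constraints

The same argument applies to a general model $(p_\theta,r_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\mathbb R^k$ convex and any norm $\|\cdot\|$. Let $\mathcal D^+(\theta^\star,\theta)=\{x:r_{\theta^\star}(x)>0>r_\theta(x)\}$.

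**Assumption 3.** The reward is jointly measurable and quasi-concave in $\theta$. There are $\alpha,\beta,\varepsilon>0$ such that every $\theta\in\mathbb R^k$ with $\|\theta-\theta^\star\|\le\varepsilon$ lies in $\Theta$ and satisfies
$$\alpha\|\theta-\theta^\star\|\le p_{\theta^\star}(\mathcal D^+(\theta^\star,\theta))\le\beta\|\theta-\theta^\star\|.$$

**Theorem 2.** Under Assumption 3, with probability at least $1-\delta$,
$$\sup_{\theta\in\mathcal C_n^+}\|\theta-\theta^\star\|\le\frac{5k\log(1+20\beta/\alpha)+10\log(1/\delta)}{n\alpha},$$
provided the right side is at most $\varepsilon$.

The general theorem in Section 3.1 of JF assumes finite VC dimension, where we assume convexity and an upper slope $\beta$. The two sets of hypotheses are not nested. Under ours, the number of parameters replaces the VC dimension, and the logarithm no longer grows with $n$.

### 3.2 A One-pass Estimator

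When $K$ is not a ball, converting Theorem 1 to the Euclidean norm can lose a dimension-dependent factor. A recursive estimator avoids this loss for symmetric families. Let $\omega=\tau S(\partial K)$.

**Assumption 4.** We have $K=-K$ and $\int_{\partial K}uu^\top dS=\frac{S(\partial K)}dI_d$.

This holds when $f$ is invariant under permutations and sign changes of the coordinates. Examples are products of identical Gaussian, Laplace or logistic densities. Every symmetric convex body satisfies it after a linear change of variables (Petty, 1961).

Set $\widehat\theta_1=X_1$. For $i\ge2$, let $\widehat\theta_i$ be the Euclidean projection of $\widehat\theta_{i-1}$ on $X_i-K$ if $Z_i=1$, and let $\widehat\theta_i=\widehat\theta_{i-1}$ otherwise. For Gaussians, each step takes $\mathcal O(d)$ operations.

**Theorem 3.** Suppose Assumptions 1 and 4 hold and $f$ has a finite second moment. The risk of this estimator does not depend on $\theta^\star$, and
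$$\limsup_{n\to\infty}\ n\,\big(\mathbb E|\widehat\theta_n-\theta^\star|^2\big)^{1/2}\le\frac{12\,d^{3/2}}\omega .$$

## 4 Threshold-free and noise-tolerant estimators

**Unknown Threshold.** JF eliminate the threshold by comparing good samples with bad ones. Their multivariate bound again contains $\log(n/d)$. We instead maximize the likelihood of the least likely good sample. For Gaussians, this gives the center of the smallest ball enclosing the good samples.

**Corollary 2.** Under the conditions of Theorem 1, every maximizer of $\theta\mapsto\min_{i:Z_i=1}f(X_i-\theta)$ satisfies the bound of that theorem. This estimator does not use $\eta$.

**Label Flips.** With noisy labels, $\theta^\star$ need not be feasible, so we minimize the number of errors over a net. Let $r=32D/(n\gamma^2)$. Fix a maximal set $\mathcal G\subset\mathbb R^d$ whose pairwise $\|\cdot\|_\eta$-distances exceed $r$. Given a pilot estimator $\bar\theta$, define
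$$\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\mathcal G,\ \|\theta-\bar\theta\|_\eta\le m/2}\ \sum_{i=1}^n\mathbf 1\{\widetilde Z_i\ne\operatorname{sign}r_\theta(X_i)\}.$$

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $r\Lambda\le1/4$, and $\mathbb P(\|\bar\theta-\theta^\star\|_\eta>m/4)\le\delta/2$. Then $\|\widehat\theta_n-\theta^\star\|_\eta\le60r$ with probability at least $1-\delta$. The pilot may use the same data.

## 5 Minimax lower bound

The next bound applies to estimators that know $f$, $\eta$ and $\rho$ and use all samples and labels.

**Theorem 4.** Suppose Assumptions 1 and 2 hold. For all $\rho\in[0,1/2)$ and $\delta\in[e^{-n},1/2]$,
$$\mathfrak M_{n,\delta}(\|\cdot\|_\eta)\ge c\min\left\{\frac D{n\gamma^2},\ \sqrt{\frac D{n\Lambda}}\right\}.$$

Together with the upper bounds, this determines the minimax rates.

**Theorem 5.** Let $\delta\in[e^{-n},1/2]$.

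(a) Under Assumptions 1 and 2, if $\rho=0$ and $n\ge28\Lambda D$, then
$$\mathfrak M_{n,\delta}(\|\cdot\|_\eta)\asymp\frac{d+\log(1/\delta)}n .$$

(b) For the Gaussian family with $d\ge2$, every $\eta>\frac d2\log(2\pi)$ and every $\rho\in[0,1/2)$,
$$\mathfrak M_{n,\delta}(|\cdot|)\asymp\min\left\{\sqrt{\frac{d+\log(1/\delta)}n},\ \frac{d+\log(1/\delta)}{n\,a_\eta(1-2\rho)^2}\right\}.$$

(c) Suppose Assumptions 1, 2 and 4 hold, $f$ has a finite second moment, and $\rho=0$. For all $n\ge n_0(f,\eta)$,
$$\inf_{\widehat\theta_n}\sup_{\theta^\star}\big(\mathbb E|\widehat\theta_n-\theta^\star|^2\big)^{1/2}\asymp\frac{d^{3/2}}{n\omega}.$$

**Lower-bound Intuition.** Assouad's method estimates each coordinate as if the others were known, so one sample near the boundary can count as informative for many coordinates. Its label, however, carries at most one bit. Under a suitable prior of small radius $r$ in the boundary norm, we show that a label has conditional entropy $\mathcal O(r)$, with no factor $\log(1/r)$. Reducing the radius by a constant factor requires order $d$ bits. Hence $nr$ must be at least of order $d$.

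**Dimensionality Gap.** In the regime of part (a), every point of $\mathcal C_n^+$ is minimax optimal up to a universal constant. The factor $\sqrt d$ left open by JF therefore came from their lower bound, and the logarithm from their upper bound.

**Noise Transition.** By part (b), noisy labels improve on the rate of the sample mean exactly when $\gamma\gg(D/(na_\eta^2))^{1/4}$. For Gaussians, this proves the $n^{-1/4}$ transition predicted by JF and gives its dependence on the dimension and threshold.

## 6 Conclusion

For location families with a convex good region and finite Fisher information, the fast minimax rate is $(d+\log(1/\delta))/n$ in the boundary norm. For Gaussians, the rate is now determined across the slow and fast regimes, with or without label flips.

Some questions remain. Our noise-tolerant estimator searches an exponentially large net, and we have not obtained its guarantee in polynomial time. Theorem 5(c) is asymptotic in $n$. Our upper bounds rely on convexity and do not cover the finitely ambiguous models of JF.

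## Appendix A. Outline

Appendices B, C, D and E prove the results of Sections 2, 3, 4 and 5, respectively. We write $Y_i=X_i-\theta^\star$, and $\Phi$ for the standard normal distribution function. Besides elementary information theory, we use four classical facts.

- **(F1)** Convolutions of log-concave functions are log-concave. For convex sets, $\operatorname{vol}(\frac12A+\frac12B)^2\ge\operatorname{vol}(A)\operatorname{vol}(B)$ (Prékopa, 1973; Brunn–Minkowski).
- **(F2)** If a closed set has standard Gaussian measure at least $\Phi(t)$, its closed Euclidean $s$-neighborhood has measure at least $\Phi(t+s)$ (Borell, 1975).
- **(F3)** For $\pi=\mathcal N(0,\Gamma)$ and $\varphi$ in the Sobolev space $H^1(\pi)$, we have $\operatorname{Ent}_\pi(\varphi^2)\le2\,\mathbb E_\pi[\nabla\varphi^\top\Gamma\nabla\varphi]$. Here $\operatorname{Ent}_\pi(F)=\mathbb E_\pi[F\log(F/\mathbb E_\pi F)]$ (Gross, 1975).
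- **(F4)** If $U$ is uniform on a convex body, then $(\mathbb E\langle w,U\rangle^2)^{1/2}\le C\,\mathbb E|\langle w,U\rangle|$ for all $w$ (Borell, 1974).

We also use the standard concentration bound for the Gaussian sample mean:
$$\mathbb P\big(\sqrt n\,|\bar X_n-\theta^\star|>\sqrt d+\sqrt{2t}\big)\le e^{-t}. \tag{2}$$

## Appendix B. Proofs of Section 2

**Proof of Lemma 1(i).** Let $\ell(y)$ be the length of the chord of $K$ above $y\in K|v^\perp$. For $t>0$, Fubini's theorem gives
$$\operatorname{vol}(K\setminus(K+tv))=\int_{K|v^\perp}\min\{\ell(y),t|v|\}\,dy .$$
This is at most $t\|v\|_\eta/\tau$. Since $\ell>0$ almost everywhere, it is asymptotic to that value as $t\downarrow0$.

The function $G(t)=\operatorname{vol}(K\cap(K+tv))/\operatorname{vol}(K)$ is log-concave by (F1), with $G(0)=1$ and $G'(0+)=-\|v\|_\eta/m$. Hence $G(1)\le e^{-\|v\|_\eta/m}$, which is the lower bound. Finally, $1-e^{-x}\ge(1-e^{-1})x\ge\frac58x$ on $[0,1]$.

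**Proof of (ii).** The translation inequality for Sobolev functions gives
$$\int(\sqrt f-\sqrt{f_v})^2\le\int\langle\nabla\sqrt f,v\rangle^2=\tfrac14v^\top Jv.$$
On $K\triangle(K+v)$ we have $\min\{f,f_v\}<\tau$, so $\max\{f,f_v\}\le2\tau+2(\sqrt f-\sqrt{f_v})^2$ there. By (i), this set has volume at most $2\|v\|_\eta/\tau$. Integrating proves the claim.

**Proof of (iii).** The $\chi^2(d)$ density at $c_\eta^2$ equals $\frac12d\kappa_d\tau c_\eta^{d-2}$. For $d\ge2$ this density is at most $1/2$, because the bound holds for $\chi^2(2)$ and is preserved by convolution. Cauchy's formula for the unit ball gives $\kappa_{d-1}/(d\kappa_d)=\frac12\mathbb E|u_1|\le1/(2\sqrt d)$, with $u$ uniform on the sphere. Therefore
$$\frac{a_\eta^2}m=\frac{\kappa_{d-1}^2}{\kappa_d}\,\tau c_\eta^{d-2}\le\frac{\kappa_{d-1}^2}{d\kappa_d^2}\le\frac14 .$$
Since $J=I_d$, we have $\lambda^2=a_\eta^{-2}$, and the bound on $\Lambda$ follows. ∎

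## Appendix C. Proofs of Section 3

### C.1 Intersections of Random Convex Sets

**Lemma 2.** Let $A_1,\dots,A_n$ be i.i.d. random convex subsets of $\mathbb R^k$ containing $0$, with jointly measurable indicators. Let $\alpha,\beta,R>0$, and suppose that
$$\alpha\|v\|\le\mathbb P(v\notin A_1)\le\beta\|v\|\qquad\text{whenever }\|v\|\le R.$$
Then $\bigcap_iA_i\subseteq\{v:\|v\|<R\}$ outside an event of probability at most $(1+20\beta/\alpha)^{k/2}e^{-n\alpha R/10}$.

*Proof.* Let $N(v)=\#\{i:v\notin A_i\}$, and let $B_t$ be the centered ball of radius $t$. Set $s=\alpha R/(20\beta)\le R/20$ and $\Omega=\{z:(R-s)/2\le\|z\|\le(R+s)/2\}$. Define
$$V_-=\frac1{\operatorname{vol}(B_{s/2})}\int_\Omega e^{-N(z)}dz,\qquad V_+=\frac1{\operatorname{vol}(B_s)}\int_{B_s}e^{N(w)}dw.$$

Suppose the intersection contains a point of norm at least $R$. By convexity, it contains a point $v$ of norm exactly $R$. For each $w\in B_s$, the midpoint $(v+w)/2$ lies in $\Omega$ and belongs to every $A_i$ that contains $w$. Thus $N((v+w)/2)\le N(w)$. Changing variables and applying Cauchy–Schwarz gives
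$$V_-\ge\frac1{\operatorname{vol}(B_s)}\int_{B_s}e^{-N(w)}dw\ge\frac1{V_+}.$$
It therefore suffices to bound $\mathbb P(V_-V_+\ge1)$.

Each $N(z)$ is binomial, so
$$\mathbb EV_-\le(1+R/s)^k\exp\big(-(1-e^{-1})n\alpha(R-s)/2\big)\le(1+20\beta/\alpha)^ke^{-0.3\,n\alpha R},$$
$$\mathbb EV_+\le\exp\big((e-1)n\beta s\big)\le e^{0.1\,n\alpha R}.$$
The result follows from $\mathbb P(V_-V_+\ge1)\le\mathbb E\sqrt{V_-V_+}\le\sqrt{\mathbb EV_-\,\mathbb EV_+}$. ∎

### C.2 Proof of Theorem 2

Let $A_i=\{v:\theta^\star+v\in\Theta,\ r_{\theta^\star+v}(X_i)\ge0\}$ if $Z_i=1$, and $A_i=\mathbb R^k$ otherwise. These sets are convex, contain $0$, and contain $\mathcal C_n^+-\theta^\star$. For $\|v\|\le\varepsilon$, we have $\mathbb P(v\notin A_1)=p_{\theta^\star}(\mathcal D^+(\theta^\star,\theta^\star+v))$. Apply Lemma 2 with $R$ equal to the claimed bound. ∎

### C.3 Proof of Theorem 1

For the analysis, retain each index $i$ with $Y_i\in\operatorname{int}K$ independently with probability $\tau/f(Y_i)$, and discard the other indices. Retained samples are good and have sub-density $\tau\mathbf 1_K$. Set $A_i=Y_i-K$ if $i$ is retained, and $A_i=\mathbb R^d$ otherwise. Then $\mathcal C_n^+-\theta^\star\subseteq\bigcap_iA_i$, and
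$$\mathbb P(v\notin A_1)=\tau\operatorname{vol}(K\setminus(K+v)).$$
Let $R=(28d+16\log(1/\delta))/n\le m$. By Lemma 1(i), Lemma 2 applies to $\|\cdot\|_\eta$ with $\alpha=5/8$ and $\beta=1$. Since $\log33<3.5$, the failure probability is at most $33^{d/2}e^{-nR/16}\le\delta$. ∎

### C.4 Proof of Corollary 1

Projection on a closed convex set containing $\theta^\star$ does not increase the distance to $\theta^\star$. By (2), the first bound holds with probability at least $1-\delta/2$.

Let $R=(28d+16\log(2/\delta))/n$. If $R\le m$, Theorem 1 gives the second bound with probability at least $1-\delta/2$. Otherwise $R>4a_\eta^2$ by Lemma 1(iii). The first bound is then at most $\sqrt R\le R/(2a_\eta)$, so it implies the second. ∎

### C.5 Proof of Theorem 3

Let $\xi_i=\widehat\theta_i-\theta^\star$. Then $\xi_1=Y_1$, and at a good sample $\xi_i$ is the projection of $\xi_{i-1}$ on $Y_i-K$. In particular, the law of $\xi_i$ does not depend on $\theta^\star$. At a good sample, $Y_i-K$ contains $0$, so the projection decreases the squared norm by at least $\operatorname{dist}(Y_i-\xi_{i-1},K)^2$. As $f\ge\tau$ on $K$,
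$$\mathbb E\big[|\xi_i|^2\mid\xi_{i-1}\big]\le|\xi_{i-1}|^2-F(-\xi_{i-1}),\qquad F(v)=\tau\int_K\operatorname{dist}(y+v,K)^2dy. \tag{3}$$
By (1), Assumption 4 and Cauchy–Schwarz,
$$\|v\|_\eta\le\frac{\omega|v|}{2\sqrt d}. \tag{4}$$

**One-step Progress.** Parametrize the lines of direction $v$ through $K$ by their exit points $z\in\partial K$. The map $(z,t)\mapsto z+tv$ has Jacobian $\langle u(z),v\rangle$. Let $\nu=\tau\langle u,v\rangle_+\,dS$, a measure of total mass $\|v\|_\eta$, and let $\ell(z)=\max\{t:z-tv\in K\}$. Lemma 1(i) applied to $2v$ yields
$$2\|v\|_\eta-\frac{2\|v\|_\eta^2}m\le\tau\operatorname{vol}(K\setminus(K+2v))=\int\min\{\ell,2\}\,d\nu\le2\|v\|_\eta-\nu(\ell<1).$$
Hence $\nu(\ell<1)\le2\|v\|_\eta^2/m$.

If $\ell(z)\ge1$ and $t\in(0,1)$, the point $y=z-(1-t)v$ lies in $K$. The supporting hyperplane at $z$ gives $\operatorname{dist}(y+v,K)\ge t\langle u(z),v\rangle$. Therefore
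$$F(v)\ge\frac13\int_{\ell\ge1}\langle u,v\rangle^2d\nu\ge\frac\tau3\int\langle u,v\rangle_+^3\,dS-\frac{2|v|^2\|v\|_\eta^2}{3m}\ge\frac{\omega|v|^3}{6d^{3/2}}-\frac{\omega^2|v|^4}{6dm}.$$
The last step uses (4) for the second term. For the first, symmetry replaces $\langle u,v\rangle_+^3$ by $\frac12|\langle u,v\rangle|^3$, and Jensen's inequality applies with Assumption 4.

**Recursion.** Fix $0<A<\omega/(6d^{3/2})$, and choose $r_0>0$ such that $F(v)\ge A|v|^3$ for $|v|\le r_0$. For $y\in K$, the function $v\mapsto\operatorname{dist}(y+v,K)$ is convex and vanishes at $0$. Hence $F(tv)\ge t^2F(v)$ for $t\ge1$. For every $v$, it follows that
$$F(v)\ge A|v|^2\min\{|v|,r_0\}\ge A\,\phi(|v|^2),\qquad \phi(x)=\frac{x^{3/2}}{1+\sqrt x/r_0}.$$
With $y=\sqrt x/r_0$, we have $\phi'(x)=r_0y(3+2y)/(2(1+y)^2)$. This increases with $y$, so $\phi$ is convex.

Let $e_i=\mathbb E|\xi_i|^2<\infty$. By (3) and Jensen's inequality, $e_i\le e_{i-1}-A\phi(e_{i-1})$, so $e_i\downarrow0$. We may assume that all $e_i$ are positive. Convexity of $x^{-1/2}$ gives
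$$e_i^{-1/2}-e_{i-1}^{-1/2}\ge\frac{e_{i-1}-e_i}{2e_{i-1}^{3/2}}\ge\frac A{2(1+\sqrt{e_{i-1}}/r_0)}\longrightarrow\frac A2 .$$
Summing shows that $\limsup n\sqrt{e_n}\le2/A$. Letting $A\uparrow\omega/(6d^{3/2})$ completes the proof. ∎

## Appendix D. Proofs of Section 4

### D.1 Proof of Corollary 2

The objective is at least $\tau$ at $\theta^\star$, hence at every maximizer. Every maximizer therefore belongs to $\mathcal C_n^+$, and Theorem 1 applies. ∎

### D.2 Proof of Proposition 1

Let $\mu(\theta)=\mathbb P(Y_1\in K\triangle(K+\theta-\theta^\star))$. Let $E(\theta)$ be the number of errors of $\theta$ minus that of $\theta^\star$. It is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$ with mean $\gamma\mu(\theta)$ and second moment $\mu(\theta)$. From $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{\gamma E(\theta)/2}\le e^{3n\gamma^2\mu(\theta)/4},\qquad\mathbb Ee^{-\gamma E(\theta)/2}\le e^{-n\gamma^2\mu(\theta)/4}.$$

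By maximality, some $\theta_0\in\mathcal G$ satisfies $\|\theta_0-\theta^\star\|_\eta\le r$. Since $r\lambda^2\le1/4$, Lemma 1(ii) gives $\mu(\theta_0)\le5r$.

For an integer $j\ge60$, consider $\theta\in\mathcal G$ with $jr\le\|\theta-\theta^\star\|_\eta<(j+1)r$ and $\|\theta-\theta^\star\|_\eta\le m$. Lemma 1(i) gives $\mu(\theta)\ge jr/2$. By Markov's inequality and Cauchy–Schwarz,
$$\mathbb P(E(\theta)\le E(\theta_0))\le\mathbb Ee^{\gamma(E(\theta_0)-E(\theta))/4}\le e^{n\gamma^2r(15-j/2)/8}\le e^{-jD}.$$
Comparing volumes shows that there are at most $(2j+3)^d\le e^{jD/2}$ such points. The probability that one of them, for some $j\ge60$, has $E(\theta)\le E(\theta_0)$ is thus at most $\sum_{j\ge60}e^{-jD/2}\le\delta/2$.

Suppose that this does not happen and that $\|\bar\theta-\theta^\star\|_\eta\le m/4$. Since $r\le1/(4\Lambda)\le m/4$, the point $\theta_0$ is a candidate in the minimization. All candidates are within $m$ of $\theta^\star$, so every minimizer is within $60r$ of $\theta^\star$. ∎

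## Appendix E. Proofs of Section 5

**Proof Strategy.** We bound the information carried by one observation under a Gaussian prior, and then apply Fano's inequality. Let $\theta\sim\pi=\mathcal N(0,\Gamma)$ with $\Gamma$ positive definite. Let $X=\theta+Y$, where $Y\sim f$ is independent of $\theta$, and let $Z$ and $\widetilde Z$ be the clean and noisy labels of $X$. Set
$$b=\mathbb E\|\theta\|_\eta,\qquad g(x)=\mathbb P(x-\theta\in K)\in(0,1).$$
We write $h$ for the binary entropy and $\operatorname{kl}$ for the binary relative entropy, both in nats.

### E.1 Gaussian Smoothing of a Convex Body

**Lemma 3.** Under Assumption 1, if $b\le m/40$, then $\tau\int\sqrt{g(1-g)}\le Cb$.

*Proof.* Put $V=\operatorname{vol}(K)$ and $\epsilon=b/m\le1/40$, so that $\epsilon V=b/\tau$. For $s\ge1$, let $g_s(x)=\mathbb P(x-s\theta\in K)$. Since $\int g_s=V$, Lemma 1(i) gives
$$\int_{K^c}g_s=\int_K(1-g_s)=\mathbb E\operatorname{vol}(K\setminus(K+s\theta))\le s\epsilon V. \tag{5}$$

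**The Region $g<1/2$.** Let $W_j=\operatorname{vol}\{g\ge2^{-j}\}$. By (F1), $g$ is log-concave, and hence so is the sequence $(W_j)_{j\ge1}$. By (5) and Markov's inequality, $W_1\ge(1-2\epsilon)V$ and $W_2\le(1+4\epsilon)V$. Thus $W_2/W_1\le e^{8\epsilon}$, and for $j\ge2$,
$$W_j\le W_2(W_2/W_1)^{j-2}\le Ve^{8\epsilon j}.$$
Consequently $W_j-W_1\le V(e^{8\epsilon j}-1+2\epsilon)\le10\,\epsilon Vje^{j/5}$. Because $e^{1/5}<\sqrt2$,
$$\int_{g<1/2}\sqrt g\le\sum_{j\ge2}2^{-(j-1)/2}(W_j-W_1)\le C\epsilon V.$$

**The Region $g\ge1/2$.** If $x\notin K$, a hyperplane strictly separates $x-K$ from the origin, so $g(x)<1/2$. This region is therefore contained in $K$. We claim that for $s\ge1$,
$$g_s(x)\ge\Phi(1)\quad\Longrightarrow\quad g(x)\ge\Phi(s). \tag{6}$$

Let $A=\{z:x-s\Gamma^{1/2}z\in K\}$, a closed convex set. The standard Gaussian measures of $A$ and $sA$ are $g_s(x)$ and $g(x)$. If $g_s(x)\ge\Phi(1)$, then $A$ contains the Euclidean unit ball $B$, since otherwise it would lie in a halfspace of measure less than $\Phi(1)$. By convexity, $sA=A+(s-1)A\supseteq A+(s-1)B$. Now (F2) proves (6).

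By (6), (5) and $1-\Phi(1)>1/7$, for every integer $j\ge1$,
$$\operatorname{vol}\{x\in K:g(x)<\Phi(j)\}\le\operatorname{vol}\{x\in K:g_j(x)<\Phi(1)\}\le7j\epsilon V.$$
Splitting according to $\Phi(j-1)\le g<\Phi(j)$ gives
$$\int_{g\ge1/2}\sqrt{1-g}\le7\epsilon V\sum_{j\ge1}j\sqrt{1-\Phi(j-1)}\le C\epsilon V.$$
Adding the two regions proves the lemma. ∎

### E.2 The Information in One Observation

**Lemma 4.** Under Assumption 1, if $b\le m/40$, then $H(Z\mid X)\le4I(\theta;X)+Cb$.

*Proof.* Let $\bar p(x)=\mathbb Ef(x-\theta)$ be the density of $X$. Where $\bar p(x)>0$, let $P(x)=\mathbb P(Z=1\mid X=x)$. The event $\{x-\theta\in K\}$ has prior probability $g(x)$ and posterior probability $P(x)$. By data processing,
$$\int\bar p\,\operatorname{kl}(P,g)\le I(\theta;X).$$
Since $H(Z\mid X)=\int\bar p\,h(P)$, Lemma 3 reduces the claim to the pointwise inequality
$$\bar p\,h(P)\le4\bar p\operatorname{kl}(P,g)+8\tau\sqrt{g(1-g)}. \tag{7}$$

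For any $P\in[0,1]$, Jensen's inequality gives
$$h(P)-\operatorname{kl}(P,g)=2P\log\frac{\sqrt g}P+2(1-P)\log\frac{\sqrt{1-g}}{1-P}\le2\log\big(\sqrt g+\sqrt{1-g}\big)\le2\sqrt{g(1-g)}.$$
This proves (7) where $\bar p\le4\tau$. Taking $P=g$ also shows that $h(g)\le2\sqrt{g(1-g)}$.

Now suppose $\bar p>4\tau$, and put $q=1-P$ and $y=1-g$. Since $f<\tau$ outside $K$, we have $\bar pq\le\tau y$. Hence $q\le y/4$, and
$$\operatorname{kl}(P,g)\ge(\sqrt y-\sqrt q)^2\ge y/4.$$
Using $\log(ez)\le z$, we also have
$$h(P)\le q\log(e/q)=q\log(ey/q)+q\log(1/y)\le y+q\log(1/y).$$
Therefore $\bar p\,h(P)\le\bar py+\tau y\log(1/y)\le4\bar p\operatorname{kl}(P,g)+\tau h(g)$, which implies (7). ∎

**Lemma 5.** Under Assumptions 1 and 2, for every positive definite $\Gamma$,
$$I(\theta;X,\widetilde Z)\le C\big(\gamma^2b+\operatorname{tr}(J\Gamma)+b^2/m\big).$$

*Proof.* Apply (F3) to $\theta\mapsto\sqrt{f(x-\theta)}$ and integrate in $x$. This gives
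$$I(\theta;X)=\int\operatorname{Ent}_\pi\big(f(x-\cdot)\big)\,dx\le\tfrac12\operatorname{tr}(J\Gamma).$$

We next check that
$$I(\theta;\widetilde Z\mid X=x)=I(Z;\widetilde Z\mid X=x)\le6\gamma^2h(P(x)).$$
For $\gamma\ge1/2$, this holds because the information is at most $h(P)$. For $\gamma<1/2$, the probability $\widetilde P=\rho+\gamma P$ of a positive noisy label lies in $[1/4,3/4]$. Bounding relative entropy by the $\chi^2$ divergence, the information is at most $\gamma^2P(1-P)/(\widetilde P(1-\widetilde P))\le\frac{16}3\gamma^2h(P)$.

Write $\iota(\Gamma)=I(\theta;X,\widetilde Z)$. The chain rule and Lemma 4 now give
$$\iota(\Gamma)\le C\big(\gamma^2b+\operatorname{tr}(J\Gamma)\big)\qquad\text{if }b\le m/40. \tag{8}$$

To remove the restriction on $b$, we use submodularity for independent sums (see Madiman, 2008). Let $\theta=\theta_1+\theta_2$ with independent $\theta_j\sim\mathcal N(0,\Gamma_j)$, and let $O=(X,\widetilde Z)$. The pair $(Y,\widetilde Z)$ is independent of $(\theta_1,\theta_2)$, so
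$$\iota(\Gamma_1+\Gamma_2)=I(\theta_1;O)+I(\theta_2;O\mid\theta_1)\le I(\theta_1;O\mid\theta_2)+I(\theta_2;O\mid\theta_1)=\iota(\Gamma_1)+\iota(\Gamma_2).$$
Take $M=\lceil40b/m\rceil$. Then (8) applies to $\Gamma/M^2$, and
$$\iota(\Gamma)\le M^2\iota(\Gamma/M^2)\le C\big(\gamma^2Mb+\operatorname{tr}(J\Gamma)\big).$$
Since $M\le1+40b/m$, the lemma follows. ∎

### E.3 Proof of Theorem 4

Let $\psi(x)=\min\{x/(n\gamma^2),\sqrt{x/(n\Lambda)}\}$ and $L=\log(1/\delta)\le n$. Write $\mathfrak M=\mathfrak M_{n,\delta}(\|\cdot\|_\eta)$. We must show that $\mathfrak M\ge c\,\psi(d+L)$.

**Dimension Term.** Let $U$ be uniform on $B_r=\{v:\|v\|_\eta\le r\}$, and take $\Gamma=\mathbb E[UU^\top]$. Then $\operatorname{tr}(J\Gamma)=\mathbb E[U^\top JU]\le\lambda^2r^2$. By (1) and (F4),
$$b\le\frac\tau2\int(\mathbb E\langle u,U\rangle^2)^{1/2}dS\le C\,\mathbb E\|U\|_\eta\le Cr.$$
The observations are i.i.d. given $\theta$. By Lemma 5, their total mutual information $I_n$ with $\theta$ is at most $Cn(\gamma^2r+\Lambda r^2)$. Choose $r=c\,\psi(d)$ with $c$ small enough that $I_n\le d$.

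The Gaussian maximizes entropy for a given covariance, so $\operatorname{vol}(B_r)\le(2\pi e)^{d/2}\det(\Gamma)^{1/2}$. The prior density is thus at most $e^{d/2}/\operatorname{vol}(B_r)$. Every ball of radius $e^{-5}r$ consequently has prior mass at most $e^{-4d}$.

Fix an estimator. The event $\{\|\widehat\theta_n-\theta\|_\eta\le e^{-5}r\}$ has probability at most $e^{-4d}$ under the product of the laws of $\theta$ and of the data. Data processing then gives Fano's inequality under the joint law:
$$\mathbb P\big(\|\widehat\theta_n-\theta\|_\eta\le e^{-5}r\big)\le\frac{I_n+\log2}{4d}<\frac12 .$$
Since $\delta\le1/2$, we obtain $\mathfrak M\ge c\,\psi(d)$. If $L\le4$, then $\psi(d+L)\le5\psi(d)$, and the proof is complete.

**Confidence Term.** Suppose $4<L\le n$. Consider the parameters $0$ and $v$, where $\|v\|_\eta=r=c\,\psi(L)$. Let $\mathcal A$ be the Hellinger affinity between the corresponding laws of $(X,\widetilde Z)$. The conditional label laws agree almost everywhere outside $K\triangle(K+v)$. On that set, their affinity is $\sqrt{1-\gamma^2}\ge1-\gamma^2$. By Lemma 1(ii), for $c$ small enough,
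$$1-\mathcal A\le\frac12\int(\sqrt f-\sqrt{f_v})^2+\gamma^2\int_{K\triangle(K+v)}\sqrt{ff_v}\le4\gamma^2r+\lambda^2r^2\le\frac L{8n}\le\frac18 .$$

For any two densities, Cauchy–Schwarz gives $\int\min\{p,q\}\ge\frac12(\int\sqrt{pq})^2$. The two error probabilities of any test between $0$ and $v$ thus sum to at least $\frac12\mathcal A^{2n}\ge\frac12e^{-L/2}>2\delta$. An estimator with error at most $r/3$ at confidence $1-\delta$ would give a test contradicting this. Hence $\mathfrak M\ge c\,\psi(L)$.

The theorem follows from $\psi(d+L)\le2\max\{\psi(d),\psi(L)\}$. ∎

### E.4 Proof of Theorem 5

**(a)** Since $\Lambda\ge1/m$, Theorem 1 applies and gives the upper bound $28D/n$. Since $n\ge\Lambda D$, the minimum in Theorem 4 equals $D/n$.

**(b)** The lower bound follows from Theorem 4, Lemma 1(iii) and $\|\cdot\|_\eta=a_\eta|\cdot|$. For the upper bound, (2) gives $|\bar X_n-\theta^\star|\le3\sqrt{D/n}$ with probability at least $1-\delta/2$.

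If $\sqrt{D/n}>\gamma^2a_\eta/13$, then $\sqrt{D/n}\le13D/(n\gamma^2a_\eta)$, so the sample mean attains the claimed rate.

Otherwise, the second term in the minimum is the smaller one. By Lemma 1(iii),
$$\frac{32D}{n\gamma^2}\,\Lambda\le\frac{40}{169}<\frac14,\qquad 3a_\eta\sqrt{D/n}\le a_\eta^2\le\frac m4 .$$
Proposition 1 therefore applies with $\bar\theta=\bar X_n$ and gives Euclidean error at most $CD/(n\gamma^2a_\eta)$.

**(c)** The upper bound follows from Theorem 3. For large $n$, Theorem 4 with $\delta=1/2$ shows that every estimator has $\|\widehat\theta_n-\theta^\star\|_\eta\ge cd/n$ with probability at least $1/2$ for some $\theta^\star$. By (4), its Euclidean error is at least $c\,d^{3/2}/(n\omega)$ on that event. ∎
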